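# One Bit per Feature Identifies High-Dimensional Latent Semiparametric Mixtures for Almost Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent semiparametric mixture is a Gaussian mixture observed through unknown coordinate-wise monotone transformations. Zhang et al. (2026) left its identifiability open. The sequencing data that motivate the model also contain ties, so the transformations need not be invertible. We allow all nonconstant nondecreasing transformations, down to a single threshold.

For at most $K$ clusters and $p\ge q(K)=O(K\log K)$ features, we prove that almost every common covariance matrix makes the model identifiable, up to labels and coordinate-wise location and scale, **simultaneously for all weights, all means and all transformations**. No separation is required. The conclusion is false for independent or equicorrelated features. For the same covariances, the Fisher information of the one-bit data is singular exactly when some pairwise discriminant vector has a single nonzero entry. For fixed $p$, the number of clusters and the Bayes rule can be learned consistently without an initial estimate. A second identifiability theorem allows cluster-specific transformations with overlapping margins, for almost every collection of cluster-specific correlation matrices, against competitors with no more clusters.

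## 1 Introduction

Model-based clustering presupposes that the distribution of the data determines the clusters. This is classical for Gaussian mixtures, but much less clear when each feature is measured on an unknown scale. Zhang, Wang, Wang, Zhou and Zou (2026) proposed the method CESME for this setting and applied it to single-cell RNA sequencing. They assume strictly increasing transformations, and they leave identifiability open for general numbers of clusters and covariance structures.

Their application raises a harder question. Expression levels are counts, and a weakly expressed gene may reveal only whether it was detected. The latent values then cannot be recovered even if the transformation is known. In the extreme case the data form a finite contingency table, and arguments based on densities or tails are unavailable.

Two examples show what can go wrong.

- **Independent features.** Suppose the features are independent within clusters and the means differ in one coordinate only. The observed features are then independent, and a single cluster fits them exactly.
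- **An exchangeable pair.** Suppose the covariance is unchanged when features 1 and 2 are swapped, as it is under equicorrelation. Take three equally weighted means $(a,b,0,\dots,0)$, $(b,c,0,\dots,0)$ and $(c,a,0,\dots,0)$, with $a,b,c$ distinct, and record only signs. Swapping the first two coordinates of each mean gives a different mixture. Yet the probability that a given set of features is positive does not change. For sets containing both or neither of features 1 and 2, this follows by symmetry. For the other sets, it holds because both coordinates are uniform on $\{a,b,c\}$.

Both failures persist for every $p$. We show that, with enough features, all failures are confined to a null set of covariance matrices.

### 1.1 Formulation and contributions

Fix an upper bound $K\ge2$ on the number of clusters. For some $K_0\le K$, let

$$
\mathbb P(z=k)=\lambda_k>0,\qquad Y\mid z=k\sim\mathcal N(\mu_k,\Sigma),\qquad X_\ell=h_\ell(Y_\ell),\tag{1.1}
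$$

where $k\le K_0$ and $\ell\le p$. The means are distinct, $\Sigma$ is positive definite, and each $h_\ell$ is nondecreasing and nonconstant. Only $X$ is observed. The model covers continuous, censored, count, ordinal and binary features in any combination.

Our main result, Theorem 3.1, holds for $p\ge q(K)=O(K\log K)$ and almost every $\Sigma$. It states that every model (1.1) with that covariance is identifiable among all models with at most $K$ clusters. Nothing is assumed about the competitor's covariance.

The order of the quantifiers matters. Generic identifiability, the usual notion for discrete mixtures, discards a null set of the whole parameter. It therefore says nothing about sparse discriminant vectors or features on which clusters coincide, since these models form null sets. Our exceptional set involves only the covariance. The theorem covers all these models, as well as arbitrarily close clusters and thresholds chosen with knowledge of the mixture.

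Under the same conditions we compute the exact rank of the one-bit Fisher information (Theorem 3.3). We also bound the estimation error for bounded parameters without separation (Theorem 3.4), and obtain Bayes-consistent clustering for fixed $p$ (Theorem 3.5). Theorem 3.2 treats two extensions discussed by Zhang et al. (2026), cluster-specific covariances and cluster-specific transformations, under a marginal overlap assumption.

The proof has three steps.

1. The number of correlations grows quadratically in the number of features, while the number of means grows linearly. Hence two mixtures with the same observable law can be deformed so that the correlations within a small set $B$ move freely and all means stay fixed.
2. Along this deformation, the competitor's correlations on $B$ must equal the true ones.
3. The deformation undoes the thresholding: the two mixtures must agree as if all but one of the features in $B$ had been observed exactly. A Laplace transform then recovers the parameters.

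### 1.2 Related works

With strictly increasing transformations, (1.1) is a Gaussian mixture copula model; see Bilgrau et al. (2016) for a discussion of its identifiability problems. Zhang et al. (2026) report identifiability in several structured settings. Their clustering bound, like that of Cai, Ma and Zhang (2019), assumes separation and a suitable initialization.

Thresholded Gaussian mixtures go back to Everitt (1988) and include probit latent class models (Uebersax, 1999). The closest identifiability theorem we know is that of Marbac, Biernacki and Vandewalle (2017). It requires at least one feature whose within-cluster margins are known to be Gaussian or Poisson. We require no such feature. Fan, Liu, Ning and Zou (2017) treat binary data with a single latent Gaussian component.

Under within-cluster independence, binary mixtures are not identifiable at all parameters (Gyllenberg et al., 1994), but they are generically identifiable (Allman, Matias and Rhodes, 2009). Our theorem shows that generic Gaussian dependence removes every exceptional configuration of weights and means. Gu (2025) found a related benefit of dependence between discrete latent variables. Cui and Xu (2026) show that identifiability fails almost everywhere in a related model whose latent distribution is left unspecified.

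Our first step is in the spirit of the dimension count of Sontag (2002). We also use the differentiation identity of Plackett (1954).

### 1.3 Organization of the paper

Section 2 reduces the data to bits and defines the estimators. Section 3 states the conditions and theorems, and Section 4 discusses their limits. Technical lemmas and proofs are in Appendices A and B.

## 2 Minimum-distance estimation and model-based clustering

### 2.1 Reduction to one bit per feature

Fix any cut points $c_\ell$ with $0<\mathbb P(X_\ell>c_\ell)<1$. The set $\{y:h_\ell(y)>c_\ell\}$ is a half-line. Shift and rescale $Y_\ell$ so that its endpoint is zero and the within-cluster variance is one. This fixes the location and scale convention, and $\Sigma$ becomes a correlation matrix $R=(\rho_{ij})$.

Write $G=\sum_k\lambda_k\delta_{\mu_k}$ and $\theta=(G,R)$. Let $\Phi(\cdot\,;S)$ and $\phi(\cdot\,;S)$ denote the distribution function and density of $\mathcal N(0,S)$, with $S$ omitted in the standard univariate case. By inclusion–exclusion, the law of the bits $\mathbb I(X_\ell>c_\ell)$ is equivalent to the numbers

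$$
\psi_T(\theta)=\mathbb P(X_\ell>c_\ell\text{ for all }\ell\in T)=\sum_k\lambda_k\Phi(\mu_{kT};R_{TT}),\qquad T\subset[p].\tag{2.1}
$$

These are real-analytic functions of the weights, means and correlations.

### 2.2 Estimators

Put

$$
m=\lfloor\log_2K\rfloor+1,\qquad b=\max(5,m+1),\qquad q=13Kb+m.\tag{2.2}
$$

Given $n$ independent observations, let $\widehat\psi_T$ be the empirical version of (2.1), and set

$$
\Delta_n(\theta)=\max_{|T|\le q}|\widehat\psi_T-\psi_T(\theta)|.
$$

Let $\Theta_L$ be the compact set of parameters with at most $K$ atoms, all in $[-L,L]^p$, and with $R\succeq I/L$. Let $\widehat\theta_L$ minimize $\Delta_n$ over $\Theta_L$.

To select the number of clusters as well, let $\Theta_L'\subset\Theta_L$ further require weights of at least $1/L$ and atoms at least $1/L$ apart. Let $\widehat L$ be the least positive integer with $\min_{\Theta'_L}\Delta_n\le n^{-1/3}$, and let $\widehat\theta$ minimize $\Delta_n$ over $\Theta'_{\widehat L}$. If no such integer exists, define $\widehat\theta$ arbitrarily.

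### 2.3 The clustering rule

Let $F_\ell$ and $H_\ell$ be the distribution functions of $X_\ell$ and $Y_\ell$. Observing $X=x$ locates $Y$ in the box

$$
Q(x)=\prod_\ell\big[H_\ell^{-1}\{F_\ell(x_\ell-)\},\,H_\ell^{-1}\{F_\ell(x_\ell)\}\big].
$$

The posterior probabilities are therefore

$$
\pi_k(x)\propto\lambda_k\int_{Q(x)}\phi(y-\mu_k;R)\,dy,\tag{2.3}
$$

where integration over a side of length zero means evaluation at that point. The Bayes rule $z_{\rm opt}$ maximizes $\pi_k(x)$. Our rule $\widehat z$ maximizes the version $\widehat\pi_k(x)$ computed from $\widehat\theta$ and the empirical $F_\ell$, and takes an arbitrary value where this is undefined.

## 3 Statistical Analysis

### 3.1 Conditions and parameter space

Appendix A constructs a Lebesgue-null set $\mathcal E_K$ of $q\times q$ correlation matrices. It depends only on $K$.

**Condition 3.1.** There is a set $J$ of $q$ features with $R_{JJ}\notin\mathcal E_K$.

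**Condition 3.2.** We have $\kappa:=\min|\det R_{AB}|>0$, where the minimum is over disjoint sets $A\subset[p]$ and $B\subset J$ with $|A|=|B|=m$.

When $p\ge q$, both conditions hold for almost every $\Sigma$. They do not involve the weights, means or transformations, and $J$ need not be known. For $K\le15$ we have $q\le65K+4$. With $K$ equal to the annotated number of cell types, all six data sets of Zhang et al. (2026) have $p\ge q$.

### 3.2 Identifiability

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2. If $\widetilde\theta=(\widetilde G,\widetilde R)$ has at most $K$ atoms and $\psi_T(\widetilde\theta)=\psi_T(\theta)$ for all $|T|\le q$, then $\widetilde G=G$ and $\widetilde R=R$.*

*Consequently, among all models (1.1) normalized as in Section 2.1, the law of $X$ determines the number of clusters, the weights and means up to relabeling, the matrix $R$, and each $h_\ell$ outside a countable set.*

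Now allow both the dependence and the transformations to vary across exactly $K$ clusters:

$$
X_\ell=h_{k\ell}(W_\ell),\qquad W\sim\mathcal N(0,R_k),\qquad\text{given }z=k.\tag{3.1}
$$

The $R_k$ are positive definite correlation matrices, the $h_{k\ell}$ are nondecreasing, and no $X_\ell$ is constant. We say that the *margins overlap* if $0<\mathbb P(X_\ell>c)<1$ implies $0<\mathbb P(X_\ell>c\mid z=k)<1$ for every $k$. This is automatic when (1.1) is extended only by cluster-specific covariances. Put

$$
b^*=10\lceil\log_2K\rceil+1,\qquad q^*=25Kb^*+4.
$$

**Theorem 3.2.** *There is a null set $\mathcal E_K^*$ of $K$-tuples of $q^*\times q^*$ correlation matrices with the following property. Suppose that model (3.1) has overlapping margins and that $(R_{k,JJ})_{k\le K}\notin\mathcal E_K^*$ for some set $J$ of $q^*$ features. Then any model of the same form, with overlapping margins, at most $K$ clusters and the same law of $X$, has exactly $K$ clusters. After relabeling, it has the same weights, correlation matrices and conditional laws of $X$.*

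The correlations outside $J$ are unrestricted here, and all clusters may have identical margins.

### 3.3 Guarantees on the estimators

The discriminant vector of clusters $j$ and $k$ is $\gamma_{jk}=R^{-1}(\mu_j-\mu_k)$. Its support does not depend on the scale convention. Let $e_\ell$ be the $\ell$th unit vector, and let $K_\ell$ count the distinct vectors among

$$
\xi_k^{(\ell)}=\mu_k-\mu_{k\ell}Re_\ell,\qquad k\le K_0.
$$

Two of these vectors coincide exactly when the corresponding $\gamma_{jk}$ has support $\{\ell\}$.

**Theorem 3.3.** *Under Conditions 3.1 and 3.2, the Fisher information of the bits for the $K_0$-cluster parameter $(\lambda,\mu,R)$ has a kernel of dimension $\sum_{\ell=1}^p(K_0-K_\ell)$. In particular, it is nonsingular if and only if every $\gamma_{jk}$ with $j\ne k$ has at least two nonzero entries.*

Thus the sparsest discriminant vectors are the only irregular ones. A step of size $t$ in a kernel direction changes the cell probabilities by $O(t^2)$, so the Kullback–Leibler divergence is $O(t^4)$. With binary features, the local minimax error at such a parameter is therefore at least of order $n^{-1/4}$.

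Define

$$
\operatorname{dist}(\theta,\widetilde\theta)=W_1(G,\widetilde G)+\max_{i,j}|\rho_{ij}-\widetilde\rho_{ij}|,
$$

where $W_1$ is the Wasserstein distance for the supremum norm.

**Theorem 3.4.** *Assume Conditions 3.1 and 3.2, and let $\theta\in\Theta_L$. There are $C,\tau>0$, depending only on $K$, $L$ and $R_{JJ}$, such that with probability at least $1-1/n$,*

$$
\operatorname{dist}(\widehat\theta_L,\theta)\le\frac C\kappa\left\{\frac{\log(np)}n\right\}^{\tau}.
$$

The bound allows arbitrarily small weights and arbitrarily close means. It depends on $p$ also through $\kappa$, which can only decrease as features are added.

### 3.4 Clustering guarantees

Let $\mathcal L$ denote the probability of misclustering a new observation, minimized over relabelings.

**Theorem 3.5.** *Fix $p$ and a model (1.1) satisfying Conditions 3.1 and 3.2. Almost surely, $\widehat\theta$ has exactly $K_0$ atoms for all large $n$, it converges to $\theta$, and*

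$$
\mathcal L(\widehat z)-\mathcal L(z_{\rm opt})\longrightarrow0.
$$

*If every $\gamma_{jk}$ with $j\ne k$ has at least two nonzero entries, then after relabeling the weights, means and correlations are estimated with error $O_P(n^{-1/2})$.*

## 4 Conclusions and Discussions

With enough features and almost any within-cluster covariance, no nonconstant monotone change of the measurement scales can hide or alter a latent Gaussian mixture. This remains true when each measurement is reduced to one bit.

The results have several limits. The null sets come from Sard's theorem and are not explicit, so a prescribed structured covariance is not automatically covered. We do not know whether $O(K\log K)$ features are needed, since parameter counting requires only order $\log K$. The estimators solve global optimization problems, and we claim no efficient algorithm. Finally, Theorem 3.5 concerns fixed $p$ and gives no excess-risk rate for $p\gg n$.

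## Appendix A. Technical lemmas

We use two standard facts.

**(F1)** For $i\ne j$, $\partial\Phi(\mu;R)/\partial\rho_{ij}=\partial^2\Phi(\mu;R)/\partial\mu_i\partial\mu_j$ (Plackett, 1954).

**(F2)** Exponentials of rational functions whose pairwise differences are nonconstant are linearly independent over the rational functions.

A dot denotes the derivative in a parameter direction $\dot\theta=(\dot\lambda,\dot\mu,\dot R)$.

### A.1 Deforming the correlations

Consider disjoint feature sets $A$ and $J_0$ of sizes $m$ and $N$. Parameters on $A\cup J_0$ are labeled and have positive weights, and their means may coincide. Fix the numbers of clusters, each at most $K$, and let $\mathcal Z$ be one of the following analytic sets:

- **(a)** pairs $(\theta,\widetilde\theta)$ with $\psi_T(\theta)=\psi_T(\widetilde\theta)$ for all $T$;
- **(b)** pairs $(\theta,\dot\theta)$ with $\dot\psi_T=0$ for all $T$;
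- **(c)** pairs as in (a), with cluster-specific correlation matrices in (2.1).

In cases (a) and (b), take $m,b$ from (2.2) and $N=13Kb$. In case (c), take $m=4$, $b=b^*$ and $N=25Kb^*$. We call the correlations of the first member of the pair the true correlations.

**Lemma A.1.** *There is a null set with the following property. If the true correlations within $J_0$ of a point $\zeta\in\mathcal Z$ lie outside it, then there are a set $B\subset J_0$ of size $b$ and an analytic family in $\mathcal Z$ through $\zeta$ such that:*

1. *the family is parametrized by the true correlations within $B$, which range over an open box;*
2. *in both members of the pair, all weights, all means and all correlations with an index in $A$ are constant along the family.*

*Proof.* First, $\mathcal Z$ is a countable union of analytic submanifolds on each of which every coordinate projection has constant rank. To see this, note that the zeros of a nonzero analytic function $f$ on a connected chart are covered by the countably many hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. We prove the claim for $\mathcal Z\cap M$ by induction on the dimension of a connected analytic submanifold $M$. If $M\not\subset\mathcal Z$, then $\mathcal Z\cap M$ is covered by countably many submanifolds of lower dimension. If $M\subset\mathcal Z$, the same holds for the set where some coordinate projection falls below its maximal rank, and the rest of $M$ is open.

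Project each of these submanifolds onto the true correlations within $J_0$. By Sard's theorem, the union of the sets of critical values is null. This is the required null set.

Take $\zeta$ as in the statement, on one of the submanifolds. The differentials at $\zeta$ of the true correlations within $J_0$ are then linearly independent. Let $M_0$ be the number of coordinates to be held constant. In cases (a) and (b), since $m\le K$,

$$
M_0\le2\Big\{K(1+m+N)+mN+\tbinom m2\Big\}\le6KN.
$$

In case (c), $M_0\le2K(5N+11)\le12KN$.

After at most $M_0$ of the correlation differentials are deleted, the rest are independent modulo the differentials of the coordinates held constant. Join two features of $J_0$ if one of their correlations was deleted. By Turán's theorem, this graph has an independent set of size at least $N^2/(2M_0+N)\ge b$. Choose $B$ inside it.

By the constant rank theorem, the level set of the $M_0$ coordinates is an analytic manifold near $\zeta$. Its projection onto the true correlations within $B$ is a submersion at $\zeta$. A local analytic section through $\zeta$ is the required family. ∎

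Define $\mathcal E_K$ as the set of $q\times q$ correlation matrices having an $N\times N$ principal submatrix in one of the finitely many null sets arising in cases (a) and (b). Define $\mathcal E_K^*$ in the same way from case (c), and add the tuples for which $\rho_{1,12},\dots,\rho_{K,12}$ are not distinct. Both sets are null.

### A.2 Rigidity of the correlations

**Lemma A.2.** *Let $|B|\ge4$, and let $R$ range over an open box of correlation matrices on $B$. Fix the means and the positive weights, which need not sum to one.*

*(i) Suppose that $\widetilde G$ is fixed, $\widetilde R$ is an analytic function of $R$, and every $\psi_T(G,R)-\psi_T(\widetilde G,\widetilde R)$ is constant in $R$. Then $\widetilde R=R$.*

*(ii) Suppose that $\dot\lambda,\dot\mu$ are fixed, $\dot R$ is an analytic function of $R$, and every $\dot\psi_T$ vanishes. Then $\dot R=0$.*

*Proof.* Label any four features $1,2,3,4$. Write $\partial_{ij}=\partial/\partial\rho_{ij}$ and $f_T=\sum_k\lambda_k\phi(\mu_{kT};R_{TT})>0$. By (F1),

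$$
\partial_{12}\psi_{12}=f_{12},\qquad\partial_{12}\partial_{34}\psi_{1234}=\partial_{13}\partial_{24}\psi_{1234}=f_{1234}.\tag{A.1}
$$

With $\alpha_k^\pm=(\mu_{k1}\pm\mu_{k2})^2/4$, we have

$$
f_{12}(\rho)=\frac{g(\rho)}{\sqrt{1-\rho^2}},\qquad g(\rho)=\frac1{2\pi}\sum_k\lambda_k\exp\Big(-\frac{\alpha_k^+}{1+\rho}-\frac{\alpha_k^-}{1-\rho}\Big).\tag{A.2}
$$

(i) The equations for $|T|=2$ give $\widetilde\rho_{ij}=r_{ij}(\rho_{ij})$, with $r_{ij}'=f_{ij}/\widetilde f_{ij}>0$. Differentiating the equation for $T=\{1,2,3,4\}$ in the two ways shown in (A.1) gives

$$
r_{12}'r_{34}'=f_{1234}/\widetilde f_{1234}=r_{13}'r_{24}'.
$$

The four factors on the outer sides depend on different variables, so $r=r_{12}$ is affine, with slope $c>0$. By (A.2),

$$
g(\rho)^2\{1-r(\rho)^2\}=c^2\,\widetilde g\{r(\rho)\}^2(1-\rho^2).
$$

Every factor is holomorphic on $\mathbb C$ outside a finite set, and the identity extends there. Take a small circle around $1$ on which no factor vanishes. The right side has odd winding number along it, so $1-r(\rho)^2$ must vanish at $1$. The same holds at $-1$. Since $r$ is increasing and affine, it is the identity.

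(ii) Write $\dot\psi_T=\psi_T^\circ+\sum_{i<j}\dot\rho_{ij}\partial_{ij}\psi_T$, where $\psi_T^\circ$ is the contribution of $\dot\lambda$ and $\dot\mu$. The equations for $|T|=2$ give $\dot\rho_{ij}=r_{ij}(\rho_{ij})$. The operator $\partial_{12}\partial_{34}-\partial_{13}\partial_{24}$ annihilates the four-variate $\Phi$ and all its derivatives. Applying it to $\dot\psi_{1234}=0$ yields

$$
(r_{12}'+r_{34}'-r_{13}'-r_{24}')f_{1234}=0.
$$

Hence $r=r_{12}$ is affine, with some slope $c$.

Now differentiate $\dot\psi_{12}=0$ in $\rho$, and use (A.2) and (F2). Summing over the clusters that share one value of $(\alpha^+,\alpha^-)$, we obtain

$$
\sum_k\lambda_k\left[\frac{\dot\lambda_k}{\lambda_k}+c-\frac{\dot\alpha_k^+}{1+\rho}-\frac{\dot\alpha_k^-}{1-\rho}+r(\rho)\left\{\frac\rho{1-\rho^2}+\frac{\alpha^+}{(1+\rho)^2}-\frac{\alpha^-}{(1-\rho)^2}\right\}\right]=0.
$$

If $\alpha^->0$, the double pole at $1$ forces $r(1)=0$. If $\alpha^-=0$, then each $\dot\alpha_k^-$ is zero because $\alpha_k^-$ is a square, and the simple pole forces $r(1)=0$. Likewise $r(-1)=0$, so $r=0$. ∎

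### A.3 Recovering latent coordinates from signs

Call a real symmetric matrix *hollow* if its diagonal is zero. Let $D$ be a finite sum of real polynomials times nondegenerate Gaussian densities on $\mathbb R^{A\cup B}$. For a small hollow matrix $E$ indexed by $B$, define $D_E$ through its Fourier transform:

$$
\mathcal FD_E(u)=\mathcal FD(u)\exp(-u_B^\top Eu_B/2).
$$

For a Gaussian density, this adds $E$ to the $B\times B$ block of the covariance.

**Lemma A.3.** *Let $|B|\ge5$. Suppose that $\int D_E(y)\,\mathbb I(y_T>0)\,dy$ does not depend on $E$, for every $T\subset A\cup B$. Then, for every $T\subset A$ and every proper subset $B_0$ of $B$, the signed measure $D(y)\,\mathbb I(y_T>0)\,dy$ has zero marginal on $B_0$.*

*Proof.* Fix $T\subset A$ and a subset $B'\subset B$ of size $k\ge4$, labeled $1,\dots,k$. Let $d$ be the density of the marginal on $B'$. We claim that

$$
d(-y)=(-1)^{k+1}d(y).\tag{A.3}
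$$

The function $d$ is a Schwartz function. Taking the partial Fourier transform before integrating out the other coordinates shows that $|\mathcal Fd(u)|\le Ce^{-c|u|^2}$. For small $E$ supported on $B'$, the corresponding marginal $d_E$ satisfies $\mathcal Fd_E=e^{-u^\top Eu/2}\mathcal Fd$. Thus $\partial d_E/\partial E_{ij}=\partial_i\partial_jd_E$.

Differentiate the constant $\int_{y>0}d_E$ once in each of $E_{12},E_{23},\dots,E_{k1}$. This gives

$$
0=\int_{y>0}\partial_1^2\cdots\partial_k^2d_E\,dy=(-1)^k(\partial_1\cdots\partial_kd_E)(0).
$$

Put $g=\partial_1\cdots\partial_kd$. For every hollow $E$ and all small real $t$, it follows that

$$
\int\mathcal Fg(u)\,e^{-t\,u^\top Eu/2}\,du=0.
$$

By the Gaussian decay, this integral is holomorphic in a vertical strip around the imaginary axis. It therefore vanishes at $t=is$ for every real $s$.

If $E$ is invertible and $s\ne0$, the Fourier transform of $e^{-is\,u^\top Eu/2}$ is a nonzero multiple of $e^{iy^\top E^{-1}y/(2s)}$. Writing $\operatorname{adj}$ for the adjugate, we conclude that

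$$
\int g(y)\exp\{it\,y^\top\operatorname{adj}(E)\,y\}\,dy=0\tag{A.4}
$$

for all real $t\ne0$. Invertible matrices are dense among hollow matrices, since $\mathbf 1\mathbf 1^\top-I$ is invertible. By dominated convergence, (A.4) holds for all hollow $E$ and all real $t$.

We now choose $E$ singular. Let $H=\mathbf 1\mathbf 1^\top-I$ have order $k-1$, and let $w=(1,\dots,1,(3-k)/2)^\top$. Then $w^\top Hw=0$. The hollow matrix

$$
\begin{pmatrix}H&-Hw\\-w^\top H&0\end{pmatrix}
$$

has rank $k-1$, and its kernel is spanned by $(w^\top,1)^\top$. This vector has no zero entry because $k\ge4$. Multiplying on both sides by an invertible diagonal matrix, we obtain a hollow $E$ whose kernel is spanned by any prescribed vector $v$ without zero entries. Then $\operatorname{adj}(E)$ is a nonzero multiple of $vv^\top$.

By (A.4), the image of $g(y)\,dy$ under $y\mapsto(v^\top y)^2$ is the zero measure. Hence $\int g(y)\cos(v^\top y)\,dy=0$ for a dense set of $v$, so $g$ is odd. Since $\mathcal Fg$ is a constant multiple of $u_1\cdots u_k\,\mathcal Fd$, this proves (A.3).

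Finally, choose $B'\supset B_0$ of size $|B|-1$. Applying (A.3) to $B'$, and also to $B$ followed by integration over the remaining coordinate, shows that the marginal on $B'$ is both even and odd. It therefore vanishes. ∎

### A.4 Measures with few atoms

The last lemma is a standard support bound; compare Frankl and Pach (1983).

**Lemma A.4.** *A nonzero finitely supported signed measure whose marginals on all sets of at most $r$ coordinates vanish has at least $2^{r+1}$ atoms.*

*Proof.* For $r=0$, the total mass is zero, so there are at least two atoms. For $r\ge1$, choose a coordinate on which two atoms differ, and split the measure according to its value. There are at least two nonzero pieces, and each satisfies the hypothesis with $r-1$. ∎

## Appendix B. Proofs of the theorems

### B.1 Proof of Theorem 3.1

Fix any $A\subset[p]$ of size $m$, and choose $J_0\subset J\setminus A$ of size $N=q-m$. Apply Lemma A.1(a) to the restrictions of $\theta$ and $\widetilde\theta$ to $A\cup J_0$. By Lemma A.2(i), $\widetilde R_{BB}=R_{BB}$ throughout the resulting family.

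Let $D$ be the difference of the two latent densities on $A\cup B$. Along the family this difference equals $D_E$, and all its orthant integrals vanish. Thus Lemma A.3 applies. Take $B_0\subset B$ of size $m$. For $T\subset A$, exponential tilting gives

$$
\mathbb E\{e^{u^\top Y_{B_0}}\mathbb I(Y_T>0)\}=e^{u^\top R_{B_0B_0}u/2}\,U_T(u),
$$

where

$$
U_T(u)=\sum_k\lambda_ke^{u^\top\mu_{kB_0}}\Phi(\mu_{kT}+R_{TB_0}u;R_{TT}).\tag{B.1}
$$

It follows that $U_T=\widetilde U_T$ for every $T\subset A$.

For $\ell\in A$, as $t\to\infty$,

$$
t^{-2}\log U_{\{\ell\}}(tu)\longrightarrow-\tfrac12\min(0,R_{\ell B_0}u)^2.
$$

This holds for every $u$, so $\widetilde R_{AB_0}=R_{AB_0}$. This matrix is invertible by Condition 3.2. Put

$$
S=R_{AA},\qquad a_k=\mu_{kA},\qquad\beta_k=(R_{AB_0}^\top)^{-1}\mu_{kB_0},\qquad\eta_k=a_k-S\beta_k.
$$

In the variable $x=R_{AB_0}u$, we have $U_A=\sum_k\lambda_ke^{\beta_k^\top x}\Phi(a_k+x;S)$. For $\sigma$ with positive entries, Fubini's theorem gives

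$$
\int e^{-\sigma^\top x}\Phi(a+x;S)\,dx=\frac{\exp(\sigma^\top a+\sigma^\top S\sigma/2)}{\prod_\ell\sigma_\ell}.
$$

Hence, when all entries of $s$ are large,

$$
\int e^{-s^\top x}U_A\,dx=\sum_kw_k\frac{\exp(s^\top Ss/2+s^\top\eta_k)}{\prod_{\ell\in A}(s_\ell-\beta_{k\ell})},\qquad w_k=\lambda_ke^{-\beta_k^\top a_k+\beta_k^\top S\beta_k/2}>0.\tag{B.2}
$$

By (F2) and uniqueness of partial fractions, the fractions in (B.2) are linearly independent for distinct triples $(S,\eta,\beta)$. Since all $w_k$ are positive, comparison with $\widetilde U_A$ gives $\widetilde S=S$. It also gives the same total weight for each pair $(\eta,\beta)$. Such a pair determines both the mean on $A\cup B_0$ and the ratio $w_k/\lambda_k$. Therefore $G$ and $\widetilde G$ have the same marginal on $A$.

The set $A$ was arbitrary and $m\ge2$, so $\widetilde R=R$. The measure $G-\widetilde G$ has at most $2K<2^{m+1}$ atoms, and Lemma A.4 gives $\widetilde G=G$. Finally, at each continuity point $y$ of $h_\ell$, the value $h_\ell(y)$ is the $H_\ell(y)$-quantile of $X_\ell$. ∎

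### B.2 Proof of Theorem 3.2

Fix cut points. Because the margins overlap, the bits of both models satisfy (2.1) with finite means and cluster-specific correlations. Let $A$ be any set of four features containing the first two features of $J$. Apply Lemma A.1(c) with $J_0\subset J\setminus A$. Within $B$, the competitor's correlations become analytic functions of the true ones.

**Step 1: a rank computation.** Let $B'\subset B$ have size $b^*-1=10r$, where $r=\lceil\log_2K\rceil$. We show that, for any fixed weights and means, the Jacobian of $(\psi_T)_{T\subset B'}$ in the true correlations within $B'$ has full column rank on a dense open set. By analyticity it suffices to find one such point in the convex set of all tuples of positive definite correlation matrices. The construction adapts the grouping arguments of Allman et al. (2009) and the coding argument of Catalisano, Geramita and Gimigliano (2005).

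Split $B'$ into five groups of $r$ pairs, and allow nonzero correlations only within pairs. The vector $(\Phi(\mu_{kT};R_{k,TT}))_T$ then factors over the groups as $v_{k1}\otimes\cdots\otimes v_{k5}$.

The entries of $v_{kg}$ include all $2^r\ge K$ square-free monomials in $r$ bivariate orthant probabilities. These probabilities vary freely over intervals as the correlations vary. We can therefore make $v_{1g},\dots,v_{Kg}$ linearly independent for each $g$. Extend them to a basis.

A derivative in one correlation of cluster $k$ leaves at least three of the five factors unchanged. It is thus a combination of basis tensors having index $k$ in at least three positions. These sets of basis tensors are disjoint for different $k$. For a fixed $k$, the derivatives are independent, as their entries with $|T|=2$ show. This proves full rank.

**Step 2: separation of variables.** Pass to an open sub-box on which this rank is full for every $B'=B\setminus\{v\}$. By the chain rule, the competitor's Jacobian on $B'$ has rank at least $K\binom{|B'|}2$. Hence the competitor has exactly $K$ clusters, and its Jacobian is injective.

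It follows that the competitor's correlations within $B'$ depend only on the true correlations within $B'$, with invertible derivative. Varying $v$, we see that $(\widetilde\rho_{j,ac})_j$ depends only on $(\rho_{k,ac})_k$. Moreover, each matrix

$$
C_{ac}=\big(\partial\widetilde\rho_{j,ac}/\partial\rho_{k,ac}\big)_{j,k}
$$

is invertible.

**Step 3: matching the clusters.** Label any four features of $B$ as $T=\{1,2,3,4\}$. Let $\Lambda$ be diagonal with entries $\lambda_k\phi(\mu_{kT};R_{k,TT})$, and define $\widetilde\Lambda$ likewise. Differentiating $\psi_T=\widetilde\psi_T$ in $\rho_{k,12}$ and $\rho_{l,34}$ gives

$$
\Lambda=C_{12}^\top\,\widetilde\Lambda\,C_{34}.
$$

The analytic function $\partial\Lambda_{kk}/\partial\rho_{k,13}$ is not identically zero. Indeed, when the other correlations vanish, (A.2) shows that $\Lambda_{kk}$ tends to $0$ or $\infty$ as $\rho_{k,13}\to1$. Shrink the box so that these derivatives are nonzero for every $k$ and every ordered quadruple of features.

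Differentiate the matrix identity in $\rho_{k,13}$. The left side becomes a nonzero multiple of $e_ke_k^\top$. The diagonal matrix $\partial\widetilde\Lambda/\partial\rho_{k,13}$ therefore has exactly one nonzero entry, say the $j$th. Consequently row $j$ of $C_{12}$ is supported at column $k$, and $(C_{13})_{jk}\ne0$.

This holds for every $k$ and every quadruple. So each $C_{ac}$ has exactly one nonzero entry in every row and column, and all these matrices have the same pattern. By continuity the pattern is constant on the box. After relabeling, $\widetilde R_{k,BB}$ depends only on $R_{k,BB}$.

**Step 4: conclusion.** Varying $R_{k,BB}$ alone shows that the difference between the $k$th terms of $\psi_T$ and $\widetilde\psi_T$ is constant. Lemma A.2(i) gives $\widetilde R_{k,BB}=R_{k,BB}$, and analyticity extends this to the original box.

Lemma A.3 now applies to the difference of the two weighted $k$th densities on $A\cup B$. It yields

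$$
\lambda_k\Phi(\mu_{kT};R_{k,TT})=\widetilde\lambda_k\Phi(\widetilde\mu_{kT};\widetilde R_{k,TT}),\qquad T\subset A.
$$

Taking $|T|=0,1,2$ identifies the weights, means and correlations on $A$.

The correlations between the first two features of $J$ are distinct across clusters. Hence the relabeling is the same for every $A$ and every choice of cut points. Varying $A$ identifies each $R_k$. Varying the cut points identifies each conditional margin, and with $R_k$ these margins determine the conditional law. ∎

### B.3 Proof of Theorem 3.3

All cell probabilities are positive, so the kernel of the information consists of the directions with $\dot\psi_T=0$ for all $T$. Define

$$
\nu_\ell=\sum_k\lambda_k\phi(\mu_{k\ell})\,\dot\mu_{k\ell}\,\delta_{\xi_k^{(\ell)}}.
$$

We show that this kernel is

$$
\{\dot\theta:\ \dot\lambda=0,\ \dot R=0,\ \nu_\ell=0\text{ for all }\ell\},\tag{B.3}
$$

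which has the stated dimension.

Conditioning on $Y_\ell=0$ shows that $\partial\Phi(\mu_{kT};R_{TT})/\partial\mu_{k\ell}$ equals $\phi(\mu_{k\ell})$ times a function of $\xi_k^{(\ell)}$ and $R$. Thus (B.3) is contained in the kernel.

Conversely, suppose that $\dot\psi_T=0$ for all $|T|\le q$. Fix $A$ of size $m$. Lemmas A.1(b) and A.2(ii) give a family along which $\dot R_{BB}=0$. Apply Lemma A.3 to the directional derivative of the latent density. In the notation of (B.1), this gives $\dot U_T=0$ for all $T\subset A$.

Let $\ell\in A$ and $c=R_{B_0\ell}$, which is nonzero by Condition 3.2. Take $u=tv$ with $c^\top v<0$. Since $\phi(x)/\Phi(x)=|x|+O(1)$ as $x\to-\infty$, the logarithmic derivative along $\dot\theta$ of each positive term of $U_{\{\ell\}}(tv)$ is

$$
t^2\,|c^\top v|\,(\dot c^\top v)+O(t).
$$

Hence $\dot c^\top v=0$ on an open half-space, and $\dot R_{AB_0}=0$.

We may now differentiate (B.2). Put $\sigma_k=s-\beta_k$. By (F2), for each value $\eta$,

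$$
\sum_{k:\eta_k=\eta}\frac{w_k}{\prod_\ell\sigma_{k\ell}}\left[\frac{\dot\lambda_k}{\lambda_k}+\sigma_k^\top\dot a_k+\frac12\sigma_k^\top\dot S\sigma_k-\dot\beta_k^\top(a_k+S\sigma_k)+\sum_\ell\frac{\dot\beta_{k\ell}}{\sigma_{k\ell}}\right]=0.
$$

Letting $s\to\infty$ along rays in the positive orthant gives $\dot S=0$, because the $w_k$ are positive. What remains is a combination of products over $\ell$ of factors $1$, $(s_\ell-\beta_\ell)^{-1}$ and $(s_\ell-\beta_\ell)^{-2}$. Distinct products are linearly independent, so we compare three kinds of terms.

1. **Terms with a double pole** give $\sum w_k\dot\beta_k=0$ over each group of clusters with a common $(\eta_k,\beta_k)$. Within such a group, $a_k$, $\sigma_k$ and $w_k/\lambda_k$ are constant. All terms containing $\dot\beta_k$ therefore cancel.
2. **Terms with $m$ simple poles** then give $\sum\dot\lambda_k=0$ over each of these groups. Thus $\sum_k\dot\lambda_k\delta_{\mu_k}$ has zero marginal on $A$.
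3. **Terms with no pole in $s_\ell$** give $\sum w_k\dot\mu_{k\ell}=0$ over each group with a common $\eta_k$ and a common $(\beta_{ki})_{i\ne\ell}$.

Two clusters lie in the same group of the third kind exactly when their pairs $(\beta,a)$ differ by $(te_\ell,tSe_\ell)$ for some $t$. This is equivalent to their vectors $\xi^{(\ell)}$ agreeing on $A\cup B_0$. Such a shift multiplies $w/\lambda$ by

$$
e^{-ta_\ell-t^2/2}=\phi(a_\ell+t)/\phi(a_\ell).
$$

So $w_k$ is proportional to $\lambda_k\phi(\mu_{k\ell})$ within the group, and $\nu_\ell$ has zero marginal on $A$.

Now vary $A$. We obtain $\dot R=0$, and Lemma A.4 gives $\dot\lambda=0$. Each $\nu_\ell$ has zero marginals on all sets of $m-1$ coordinates and has at most $K<2^m$ atoms. By Lemma A.4 it vanishes. ∎

### B.4 Proof of Theorem 3.4

We pass from identifiability to a power bound, as Belkin and Sinha (2010) did for polynomial families. The tool is the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): if $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^{\alpha}$ for some $C,\alpha>0$.

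By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$
\max_{|T|\le q}|\psi_T(\widehat\theta_L)-\psi_T(\theta)|\le2\Delta_n(\theta)\le C_K\sqrt{\log(np)/n}.\tag{B.4}
$$

For each pair consisting of a true atom and an estimated atom, choose a coordinate attaining their supremum distance. Also choose two coordinates attaining the largest correlation error. Together with $J$, these form a set $V$ of at most $q+K^2+2$ features. Restricting both parameters to $V$ leaves their distance unchanged.

Consider all pairs of labeled parameters on $V$ with weights in the closed simplex and with the bounds defining $\Theta_L$, whose first member has the given block $R_{JJ}$. This set is compact and semialgebraic. Let $\kappa_V$ be the minimum in Condition 3.2 for the first member, restricted to $V$, and put

$$
f=\max_{T\subset V,\ |T|\le q}|\psi_T-\widetilde\psi_T|,\qquad g=\kappa_V\cdot\operatorname{dist}.
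$$

Both functions are continuous and subanalytic. By Theorem 3.1, $f=0$ implies $g=0$. Hence $g\le Cf^{\alpha}$. There are only finitely many possible sizes of $V$, so the constants depend only on $K$, $L$ and $R_{JJ}$. Since $\kappa\le\kappa_V$ at the true parameter, (B.4) gives the result with $\tau=\alpha/2$. ∎

### B.5 Proof of Theorem 3.5

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\Delta_n(\theta)\le n^{-1/3}$ for all large $n$. Let $L_0$ be the least $L$ with $\theta\in\Theta_L'$. For $L<L_0$, compactness and Theorem 3.1 keep $\Delta_n$ bounded away from zero on $\Theta_L'$ for large $n$. Thus $\widehat L=L_0$ eventually, and compactness gives $\widehat\theta\to\theta$. Within $\Theta'_{L_0}$, this forces the number of atoms to equal $K_0$ eventually, and the relabeled weights and means to converge.

Under the condition on the $\gamma_{jk}$, Section B.3 shows that $(\psi_T)_{|T|\le q}$ has injective derivative at $\theta$. The parameter error is then eventually bounded by a constant times $\Delta_n(\theta)=O_P(n^{-1/2})$.

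Finally, fix a value $x$ in the range of the transformations. By the Glivenko–Cantelli theorem, the estimates of the finite endpoints of $Q(x)$ converge. An infinite endpoint corresponds to $F_\ell(x_\ell-)=0$ or $F_\ell(x_\ell)=1$, and the empirical distribution function almost surely takes the same value there.

The normalized ratios in (2.3) are continuous in the parameters and the finite endpoints. This includes sides of length zero: after each bounded side is parametrized by $[0,1]$, its length cancels from the ratio. Therefore $\widehat\pi_k(x)\to\pi_k(x)$. Taking expectations over a new observation, bounded convergence gives

$$
0\le\mathcal L(\widehat z)-\mathcal L(z_{\rm opt})\le\sum_k\mathbb E|\widehat\pi_k(X)-\pi_k(X)|\longrightarrow0.\qquad∎
$$
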